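# Pseudo-Dimension Widths of Sobolev Classes: Sharp Dependence on the Dimension and the Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiorov and Ratsaby proved that the pseudo-dimension width $\rho_n(W_p^{r,d},L_q)$ of a compactly embedded Sobolev class has order $n^{-r/d}$, with constants depending on all the parameters. For $p\le q$ we determine this width simultaneously in $n,d,p,q$, up to factors depending only on $r$ and $\theta=\frac dr(\frac1p-\frac1q)$. If $\theta<1$, its order for large $n$ is $\min(p,d)^{\max(1,r/2)}n^{-r/d}$. For smaller $n$ and $r\ge2$ the faces of the cube produce further regimes, which we find explicitly. On the critical line $\theta=1$, where the embedding is not compact, the order is $p^r(1+q/d)^{1-1/p}n^{-r/d}$.

*AMS classification:* 41A46, 41A63, 46E35. *Key words and phrases:* Pseudo-dimension, Nonlinear widths, Critical Sobolev embedding, Preasymptotics.

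## 1. Introduction

The VC dimension [17] and its real-valued counterpart, the pseudo-dimension [14], [6], control how many samples are needed to learn a class of functions. It is therefore natural to ask how well a class of given pseudo-dimension can approximate. Put $\operatorname{sgn}y=1$ for $y>0$ and $\operatorname{sgn}y=-1$ otherwise.

**Definition 1** (Pseudo-Dimension). For a class $\mathcal H$ of real functions, $\dim_p\mathcal H$ is the supremum of those $N$ for which there are points $x_i$ and numbers $v_i$ such that the vectors $(\operatorname{sgn}(g(x_i)+v_i))_{i\le N}$, $g\in\mathcal H$, exhaust $\{-1,1\}^N$.

We use two standard facts; see [6], [17].

**Property 1.** *An $n$-dimensional vector space has pseudo-dimension $n$. A class of at most $2^n$ functions has pseudo-dimension at most $n$.*

**Property 2.** *If $\dim_p\mathcal H\le n\le N$, then any $N$ points and numbers as above give at most $(eN/n)^n$ sign vectors.*

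Let $X=[0,1]^d$. Ratsaby and Maiorov [15] introduced the width
$$\rho_n(F,L_q)=\inf_{\dim_p\mathcal H\le n}\ \sup_{f\in F}\ \inf_{g\in\mathcal H}\|f-g\|_{L_q(X)}.$$
For an integer $r\ge1$, consider the Sobolev class
$$W_p^{r,d}=\{f:\|D^kf\|_{L_p(X)}\le1,\ |k|\le r\}.$$
Maiorov and Ratsaby [9] showed that its width has order $n^{-r/d}$ when $r/d>(1/p-1/q)_+$. Their lower constant is exponentially small in $d$, and their upper constant is unspecified. Since $n^{-r/d}\ge2^{-r}$ for $n\le2^d$, these constants are decisive in high dimension.

Later work on $\rho_n$ treats mixed smoothness [5], the relation to inscribed cubes [10], and lower bounds on manifolds [16]. Sharp dependence on $d$ is known for some related problems. Kühn, Mayer and Ullrich [8] and Mieth [12] treat linear widths for $p=q=2$. Krieg [7] treats recovery from function values for $p=q=\infty$, sharply when $r=1$ or $r$ is even.

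At the critical exponent $r/d=1/p-1/q$, the Kolmogorov widths and entropy numbers do not tend to zero. There Cohen, DeVore, Petrushev and Xu [4] (for $r=p=1$, $d=2$) and Brudnyi [3] (in general, for $q<\infty$) obtained the rate $n^{-r/d}$ using piecewise polynomials on $n$ differences of dyadic cubes. Their constants depend on $d$.

We find the order of $\rho_n$ jointly in $n,d,p,q$ for $p\le q$, including the critical case.

## 2. Main Results

For $1\le p\le q\le\infty$ put
$$\theta=\frac dr\Big(\frac1p-\frac1q\Big),\qquad m=\min(p,d),\qquad a=\min(r,2),\qquad L=m^{1/a},\qquad \lambda=\frac mL,$$
and $\Lambda=(1+q/d)^{1-1/p}$. A zeroth power always means $1$. Define
$$\beta(h,s)=Lh^{1-\theta}\lambda^{\theta(1-s/d)},\qquad \beta_n=\max_{s\in\{1,\dots,d\}}\beta\big(\min(L^{-1},n^{-1/s}),\,s\big),\qquad \Phi_n=(\beta_nn^{-\theta/d})^r.$$
Here $s$ is the dimension of the face of $X$ near which the extremal functions concentrate. Write $W=W_p^{r,d}$. Both theorems hold for all $n,d\ge1$.

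**Theorem 1** (Lower Bound). *There is $c>0$, depending only on $r$, such that:*

(a) *if $0\le\theta\le1$, then $\rho_n(W,L_q)\ge c\,\Phi_n$;*

(b) *if $\theta=1$, then $\rho_n(W,L_q)\ge c\,\Lambda p^rn^{-r/d}$;*

(c) *for all $1\le p,q\le\infty$, $\rho_n(W,L_q)\ge c\,n^{-r/d}$.*

**Theorem 2** (Upper Bound).

(a) *If $0\le\theta\le\theta_0<1$, then $\rho_n(W,L_q)\le C(r,\theta_0)\,\Phi_n$. A class of at most $2^n$ functions achieves this bound.*

(b) *If $0\le\theta\le1$ and $p\le d$ (which is automatic for $\theta=1$), then $\rho_n(W,L_q)\le C(r)\,\Lambda p^rn^{-r/d}$.*

Thus on the critical line
$$\rho_n(W,L_q)\asymp p^r(1+q/d)^{1-1/p}\,n^{-r/d},$$
with constants depending only on $r$. Below this line, $\Phi_n$ is the order of both $\rho_n$ and the entropy numbers. It can be evaluated as follows.

**Corollary.** *Let $0\le\theta\le\theta_0<1$ and $\tau=m^{\max(1,r/2)}n^{-r/d}$. With constants depending only on $r$ and $\theta_0$,*
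$$\rho_n(W,L_q)\asymp\begin{cases}\tau^{a\theta},&\tau\ge1,\\ \tau,&\tau\le1,\end{cases}$$
*except when $r\ge2$, $m>1$ and $n=m^{xd/2}$ with $\frac{1-\theta}{\theta}<x<\frac{\theta}{1-\theta}$. In that range, which requires $\theta>1/2$,*
$$\rho_n(W,L_q)\asymp m^{\,r-\frac r2\left(\sqrt{1-\theta}+\sqrt{\theta x}\right)^2}.$$

*Proof.* If $\lambda=1$, the maximum defining $\beta_n$ is attained at $s=d$. Otherwise $\lambda=L=\sqrt m$. The term $s=\alpha d$ then contributes to $\Phi_n^{1/r}$ the power of $L$ with exponent
$$1+\theta-\theta x-\theta\alpha-(1-\theta)\max(1,x/\alpha).$$
This is largest at $\alpha=\min\{1,x,\sqrt{(1-\theta)x/\theta}\}$, interpreted as a limit if $x\theta=0$. Rounding $\alpha$ up to a positive multiple of $1/d$ costs at most $L^{1/d}\le2$. Substitution gives the result. ■

For $r\ge2$, the constant in front of $n^{-r/d}$ for large $n$ therefore changes from $m^{r/2}$ to $\Lambda m^r$ on the critical line.

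For $q<p$, Theorem 1(c) and the inclusion $W_p^{r,d}\subset W_q^{r,d}$ give
$$c(r)\,n^{-r/d}\le\rho_n(W,L_q)\le C(r)\min(q,d)^{\max(1,r/2)}n^{-r/d}.$$
This is sharp in $n$ and $d$ for each finite $q$. We do not determine the dependence on $q$ in this range.

## 3. Proofs

Constants $c,C$ may change from line to line. They depend only on $r$, and in the proof of Theorem 2(a) also on $\theta_0$. Note that $1\le\lambda\le L$ and $\lambda^{1/d}\le2$. Define $p_k$ by
$$1/p_k=1/q+k\theta/d,$$
so that $p_0=q$ and $p_r=p$. Fix a smooth $\psi:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

The sequence $\Phi_n$ is nonincreasing. The first claim shows that factors $C^d$ in $n$ are harmless.

**Claim 1.** *If $A\ge1$ and $n'\le A^dn$, then $\Phi_n\le(2A^2)^r\Phi_{n'}$.*

*Proof.* Let $(h,s)$ attain $\beta_n$. Let $s'$ be the least integer in $[s,d]$ with $\lambda^{s'-s}\ge A^d$, or $s'=d$ if there is none. Since $1/h\ge\lambda$, in both cases $(h/A)^{-s'}\ge A^dn$. Also $\lambda^{s'-s}\le\lambda A^d$. Hence $\beta_{n'}\ge\beta(h/A,s')\ge\beta_n/(2A)$. ■

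### 3.1. *Proof of Theorem* 1

As in [9], we use signed sums of bumps. A standard random-sampling argument replaces the packing estimate used there. In this subsection $N=64n$.

**Lemma 1.** *Let $E_1,\dots,E_N$ be disjoint sets, and let $\varphi\ge0$ be bounded with $\|\varphi\|_{L_q(E_i)}\ge\alpha>0$. Suppose that for each $\sigma\in\{-1,1\}^N$ some $f_\sigma\in F$ satisfies $\sigma_if_\sigma\ge\varphi$ on $E_i$ for all $i$. Then $\rho_n(F,L_q)\ge\alpha N^{1/q}/8$.*

*Proof.* Let $\dim_p\mathcal H\le n$ and choose any $g_\sigma\in\mathcal H$. Draw independent points $x_i\in E_i$ with densities proportional to $\varphi^q$. If $q=\infty$, draw them uniformly from $E_i\cap\{\varphi>\alpha/2\}$.

At these points $\mathcal H$ has at most $(64e)^n$ sign vectors. By Hoeffding's inequality, a random $\sigma$ differs from a given vector in fewer than $N/4$ places with probability at most $e^{-8n}$. Since $(64e)^ne^{-8n}\le1/2$, some $\sigma$ satisfies
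$$\sum_i\mathbf P\{\operatorname{sgn}g_\sigma(x_i)\ne\sigma_i\}\ge N/8.$$
Wherever the sign is wrong, $|f_\sigma-g_\sigma|\ge\varphi$. The lemma follows. ■

*Proof of* (a). Let $A$ be a large absolute integer, let $(h,s)$ attain $\beta_{A^dn}$, and put $\ell=Lh\le1$. For $z\in[0,1]^s$ define on $X$
$$T_z(x)=\sum_{j\le s}\frac{|x_j-z_j|^a}{\ell^a}+\sum_{j>s}\frac{x_j}{\ell},\qquad \varphi_z=\frac{e^{-T_z}\,\psi(mT_z/(2d))}{\|e^{-T_z}\|_p}.$$
Since $m\le d$, for $|k|\le r$ the derivative $D^k$ of the numerator is bounded by
$$C\ell^{-r}e^{-T_z}\prod_{j\le s}(1+|x_j-z_j|/\ell)^{k_j}.$$
The function $e^{-T_z}$ is a product of univariate factors, and at most $r$ of them are altered here. Uniformly in $p$,
$$\|(1+|t|)^re^{-|t|^a}\|_{L_p(\mathbf R)}\le C\|e^{-|t|^a}\|_{L_p(0,1/2)}.$$
Therefore $\|D^k\varphi_z\|_p\le C\ell^{-r}$.

Under the density on $X$ proportional to $e^{-pT_z}$, each summand of $T_z$ has mean at most its mean on a half-line, which is at most $1/p\le1/m$. Markov's inequality gives $\|\varphi_z\|_p\ge1/2$. For $p=\infty$ this is obvious.

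The support of $\varphi_z$ lies in $\{mT_z\le4d\}$, whose measure is at most $e^{4d}\int e^{-mT_z}\le C^dh^d\lambda^{s-d}$. By Hölder's inequality,
$$\|\varphi_z\|_q\ge c\,h^{-r\theta}\lambda^{r\theta(1-s/d)}.$$

If the supports of $\varphi_z$ and $\varphi_{z'}$ meet, then $\sum_j|z_j-z_j'|^a\le16dh^a$. For given $z$, such $z'$ fill a volume at most $e^{16d}(2h)^s$. Since $h^{-s}\ge A^dn$, we can choose $N$ functions $\varphi_{z_i}$ with disjoint supports. Apply Lemma 1 to
$$f_\sigma=c\ell^rN^{-1/p}\sum_i\sigma_i\varphi_{z_i}\in W.$$
This gives $\rho_n\ge c(\beta(h,s)n^{-\theta/d})^r\ge c\,\Phi_{A^dn}$, and Claim 1 finishes the proof. ■

*Proof of* (b). Here $m=p$ and $\beta_n\ge L\lambda^{1-1/d}\ge p/2$. If $q\le d$, then $\Lambda\le2$ and (a) suffices.

Let $q>d$. On $\mathbf R\times\mathbf R_+^{d-1}$ put
$$S(x)=x_1^2+x_2+\dots+x_d,\qquad \varphi(x)=\sum_{i=0}^{M-1}\psi(S(2^ix)).$$
The volume $V=|\{S\le2\}|$ is at most $(C/d)^d$. Since $S(2x)\ge2S(x)$, the derivatives of different summands are nonzero on disjoint sets. As $r\le d/p$, we get
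$$\|D^k\varphi\|_p\le C(MV)^{1/p}\quad(|k|=r),\qquad \|\varphi\|_q\ge M(2^{-Md}V)^{1/q}.$$
The dilation $\eta^{-d/q}\varphi(x/\eta)$ preserves these norms, while the $L_p$-norms of lower order tend to zero with $\eta$. Place $N$ disjoint small copies along the $x_1$-edge of $X$. Lemma 1 yields
$$\rho_n\ge cM^{1-1/p}2^{-Md/q}d^rn^{-r/d}.$$
Take $M=\lceil q/d\rceil$, or $M$ arbitrarily large if $q=\infty$. ■

*Proof of* (c). It suffices to treat $p=\infty$, $q=1$. Put
$$T(x)=\sum_j\Big(\sqrt{1+x_j^2/h^2}-1\Big),\qquad v_x(t)=|\{z\in X:T(x-z)\le t\}|,$$
where $(2e^{31}h)^d=1/(48N)$. Then $v_x(t)\le e^{t+d}(2h)^d$. In particular $v_x(d)\le(15h)^d$, while $v_x(30d)\ge(30h)^d$. Hence there are an integer $M$ and numbers $t_x\in[d,30d]$ with $v_x(t_x)=1/(12M)$ for all $x\in X$. By convexity, for $u\ge0$,
$$v_x(t_x+u)\le(1+u/t_x)^dv_x(t_x)\le e^uv_x(t_x).$$

Take independent uniform points $z_1,\dots,z_M\in X$ and put $w_i(x)=e^{2t_x-2T(x-z_i)}$. Then $\mathbf P\{w_i(x)\ge1\}=1/(12M)$ and
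$$\mathbf E\min(1,w_i(x))=\int_0^\infty2e^{-2u}v_x(t_x+u)\,du\le\frac1{6M}.$$
So the disjoint sets $B_i=\{w_i\ge1,\ \sum_{l\ne i}w_l<1/3\}$ have expected total measure at least $1/24$. Fix points for which the total is at least $1/24$. Since $|B_i|\le v_{z_i}(30d)\le1/(48N)$, we can group the $B_i$ into $N$ sets of measure at least $1/(48N)$.

For signs $\epsilon_i$ let $f=ch^r\sum\epsilon_iw_i/\sum w_i$. The factor $e^{2t_x}$ cancels, and $|D^ke^{-2T}|\le Ch^{-|k|}e^{-2T}$, so $f\in W$. On $B_i$ we have $\epsilon_if\ge ch^r/2$. Lemma 1, with signs constant on each group, gives $\rho_n\ge ch^r\ge cn^{-r/d}$. ■

### 3.2. *Proof of Theorem* 2

We first obtain a local estimate with constants independent of $d$. From it we derive (b), and then (a).

The Mazur map $\phi_z(u)=\operatorname{sgn}(u)|u|^{z/2}$ (see [1]) transfers covering problems to $L_2$. The next lemma combines it with the familiar greedy step in a uniformly smooth space.

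**Lemma 2.** *Let $1\le z<\infty$, let $K\subset L_z$ be convex, and let $F\subset K$ lie in the ball of radius $\varepsilon$ about $g\in K$. Suppose that $\{\phi_z((f-g)/\varepsilon):f\in F\}$ has $L_2$-diameter at most $1/16$. Then $F$ lies in a ball of radius $(7/8)^{1/z}\varepsilon$ centred in $K$.*

*Proof.* Fix $f'\in F$. Put $u=(f-g)/\varepsilon$, $u'=(f'-g)/\varepsilon$, $U=\phi_z(u)$ and $U'=\phi_z(u')$. If $z\le2$, the mean value theorem and Hölder's inequality give
$$\|u-u'\|_z\le2\|U-U'\|_2\,\big\||U|+|U'|\big\|_2^{2/z-1}\le1/4,$$
so $f'$ is a suitable centre.

If $z>2$, the inequality $\operatorname{sgn}(y)|y|^{2/z}\ge1-2|1-y|$, used with $y=U'/U$, gives
$$\int|u|^{z-2}uu'\ge\|u\|_z^z-2\|U\|_2\|U-U'\|_2\ge\|u\|_z^z-\tfrac18.$$
For $t=1/(4z)$, Taylor's formula yields
$$\|u-tu'\|_z^z\le\|u\|_z^z-\tfrac14\big(\|u\|_z^z-\tfrac18\big)+\tfrac1{32}(1+t)^{z-2}\le\tfrac78.$$
Take $(1-t)g+tf'$ as the centre. ■

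In Lemmas 3–5 we assume $d\ge2$, $p\le d$, $0\le\theta\le1$ and $\Lambda<\infty$. Define probability weights by $\pi_1=\pi_2=\frac14+\frac1{2d}$ and $\pi_j=\frac1{2d}$ for $j>2$. Put
$$|\nabla v|=\sum_j\pi_j|\partial_jv|,\qquad |u|_{k,E}^p=\sum_{j_1,\dots,j_k}\pi_{j_1}\cdots\pi_{j_k}\|\partial_{j_1}\cdots\partial_{j_k}u\|_{L_p(E)}^p,$$
and $|u|_k=|u|_{k,X}$. Let $K_0$ consist of the functions with $|f|_r\le1$ whose derivatives of orders $0,\dots,r-1$ have mean zero. The inequality $\|v-\int v\|_p\le\sum_j\|\partial_jv\|_p$ shows that, on the span of $K_0$,
$$|u|_k\le2d\,|u|_{k+1}\qquad(k<r).\tag{1}$$

**Lemma 3.** *There is a set $\mathcal N_0\subset K_0$ of at most $\exp(C^d)$ functions such that for every $f\in K_0$ some $g\in\mathcal N_0$ satisfies $|f-g|_k\le Cp^{r-k}$ for $0\le k\le r$.*

*Proof.* Let $K\subset K_0$ be convex, with $|\cdot|_{k+1}$-diameter at most $\delta$. We cover it by $\exp(C^d)$ convex subsets with $|\cdot|_k$-diameter at most $2p\delta$. Doing so for $k=r-1,\dots,0$ proves the lemma.

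Let $f,g\in K$ and $|f-g|_k\le\varepsilon$, where $\varepsilon\ge p\delta$. Regard the $k$th derivatives of $(f-g)/\varepsilon$ as one function $v$ on $X\times\{1,\dots,d\}^k$, with the product weights. Then $\|v\|_p\le1$ and $\sum_j\|\partial_jv\|_p\le2d/p$.

Let $V=\phi_p(v)$, and let $\Pi_{j,i}$ average in $x_j$ over the dyadic intervals of length $2^{-i}$. Since $|y-y'|^2\le2\big|y|y|-y'|y'|\big|$,
$$\|V-\Pi_{j,i}V\|_2^2\le2^{-i}\|\partial_j(V|V|)\|_1\le2^{-i}p\|\partial_jv\|_p.$$
Write the orthogonal Haar decomposition $V=\sum_{\mathbf i}V_{\mathbf i}$, where $V_{\mathbf i}=\prod_j(\Pi_{j,i_j}-\Pi_{j,i_j-1})V$ and $\Pi_{j,-1}=0$. Summing the last estimate over $j$ and $i\ge0$ gives
$$\sum_{\mathbf i}(i_1+\dots+i_d)\|V_{\mathbf i}\|_2^2\le4d.$$
Keeping the terms with $\sum i_j\le4\cdot10^4d$ approximates $V$ within $1/100$ from a fixed space of dimension $C^d$. By the volumetric bound, the possible $V$ are covered by $\exp(C^d)$ sets of diameter $1/16$.

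Lemma 2 therefore reduces the radius $\varepsilon$ by the factor $(7/8)^{1/p}$, at the price of $\exp(C^d)$ balls centred in $K$. By (1) the initial radius is $2d\delta$. After at most $Cd\log(2d)$ steps it is at most $p\delta$. ■

Now let $R=X\setminus J$, where $J$ is a proper dyadic subcube or is empty. Let $B$ be one of the halves $\{x_1<1/2\}$, $\{x_1>1/2\}$ that misses $J$. The next proof uses the methods of Gagliardo–Nirenberg and Maz'ya [13], [11].

**Lemma 4.** *We have*
$$\|u\|_{L_q(R)}\le C\Lambda\Big(p^r|u|_{r,R}+\sum_{k<r}p^k|u|_{k,B}\Big).$$

*Proof.* Call a coordinate line in $X$ *free* if it misses $J$. On such a line, $\sup|v|\le2\int_I|v|+\int|v'|$ for every subset $I$ of length at least $1/2$. Apply this first to the free $x_1$-lines, half of each of which lies in $B$. Then apply it to the free $x_2$-lines, at least half of each of which lies on free $x_1$-lines. These two families cover $R$, so
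$$|u|_{k,R}\le C(|u|_{k,B}+|u|_{k+1,R}).\tag{2}$$

From now on all norms are over $R$. For a function $w$, let $S_j$ be the integral, over all $x_j$-lines, of the supremum of $|w|$ on the part of the line in $R$. Let $\ell$ be the side of $J$. Then
$$S_j\le\|w\|_1+\|\partial_jw\|_1+\sum_{J'}\ell^{-1}\int_{J'}|w|,$$
where $J'$ runs over the at most two dyadic neighbours of $J$ in direction $j$. For $i\in\{1,2\}\setminus\{j\}$ the $x_i$-lines through $J'$ are free, so $\ell^{-1}\int_{J'}|w|\le\|w\|_1+\|\partial_iw\|_1$. The Gagliardo–Loomis–Whitney inequality gives
$$\|w\|_{d/(d-1)}\le\prod_jS_j^{1/d}\le\frac1d\sum_jS_j\le10\int_R(|w|+|\nabla w|).\tag{3}$$

Let $v^*$ be the decreasing rearrangement of $|v|$. We use the Lorentz functional $\|v\|_{s,z}=\|t^{1/s}v^*(t)\|_{L_z(dt/t)}$, which is a norm for $1\le z\le s$. Put
$$t_i=2^{-i}40^{-d},\qquad y_i=v^*(t_i),\qquad Z_i=\{y_i<|v|<y_{i+1}\}.$$
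Apply (3) to $w=\min((|v|-y_i)_+,\,y_{i+1}-y_i)$. Since $10t_i\le t_i^{1-1/d}/4$, the term $\int|w|$ can be absorbed, and
$$y_{i+1}-y_i\le40\,t_i^{1/d-1}\int_{Z_i}|\nabla v|.$$

Fix $k<r$ and put $b_i=t_i^{1/p_{k+1}-1}\int_{Z_i}|\nabla v|$. The $Z_i$ are disjoint and $|Z_i|\le t_i$. Hölder's inequality and the Hardy–Littlewood rearrangement inequality give
$$\sum_ib_i^p\le\sum_it_i^{p/p_{k+1}-1}\int_{Z_i}|\nabla v|^p\le2\|\nabla v\|_{p_{k+1},p}^p.$$
Moreover,
$$t_i^{1/p_k}(y_{i+1}-y_0)\le40\sum_{l\le i}2^{-(i-l)/p_k}b_l.$$
Take $z=p$ if $k\ge1$, and $z=q$ if $k=0$. Young's inequality for sequences yields
$$\|(|v|-y_0)_+\|_{p_k,z}\le C(2p_k)^{1-1/p+1/z}\|\nabla v\|_{p_{k+1},p}.$$
The factor on the right is at most $Cp$ for $k\ge1$, since then $p_k\le rp$. It is at most $Cp\Lambda$ for $k=0$, since $q/p\le1+rq/d$. Finally, $y_0\le t_0^{-1/p}\|v\|_p$ implies
$$\|\min(|v|,y_0)\|_{p_k,z}\le Ct_0^{1/p_k-1/p}\|v\|_p\le C\|v\|_p.$$

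Apply these two bounds to the $k$th derivatives of $u$, average with the weights, and iterate over $k$. This gives $\|u\|_q\le C\Lambda\sum_{k\le r}p^k|u|_{k,R}$. Now use (2). ■

Let $\mathcal P$ denote the polynomials of degree less than $r$.

**Lemma 5.** *There are an integer $\gamma\le Cd^2$ and a set $\mathcal N$ of at most $\exp(C^d)$ functions, each constant on the dyadic cubes of side $2^{-\gamma}$, with the following property. For every $R$ as above and every $f$ with derivatives up to order $r$ in $L_p(X)$, some $g\in\mathcal N$ satisfies*
$$\operatorname{dist}_{L_q(R)}(f,\ \mathcal P+\mathbf Rg)\le C\Lambda p^r|f|_{r,R}.$$

*Proof.* Extend $f|_B$ to $\tilde f$ on $X$ by the usual reflection of order $r$ in the single variable $x_1$. Then $|\tilde f|_r\le C|f|_{r,R}$. Normalize the right side to $1$, and subtract a polynomial so that $\tilde f\in K_0$. Take $g_0\in\mathcal N_0$ for $\tilde f$ from Lemma 3, and put
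$$g_1(x)=\int_Xg_0((1-\eta)x+\eta y)\,dy,\qquad \eta=d^{-r}/2.$$
Since $(1-\eta)^{-d}\le2$, we have $|g_1|_r\le2$. By (1), for $k<r$,
$$|g_0-g_1|_k\le C\eta\,(|g_0|_k+d|g_0|_{k+1})\le C.$$
Lemma 4 now gives $\|f-g_1\|_{L_q(R)}\le C\Lambda p^r$.

Also $\|\partial_jg_1\|_\infty\le\eta^{-d}(2d)^r$. So $g_1$ is uniformly within $1$ of a step function $g$ of the required kind, depending only on $g_0$. ■

*Proof of* (b). We may assume $\Lambda<\infty$. First let $d\ge2$. For $n\le C^d$ the class $\{0\}$ suffices, by Lemma 4. For larger $n$ we use partitions of the type introduced in [4], with half-open dyadic cubes.

Given $f\in W$ and an integer $M$, put $\mu(E)=|f|_{r,E}^p+|E|$, so that $\mu(X)\le2$. Choose a generation of dyadic cubes of mass at most $1/M$ each, and list them in depth-first order. Mark those at which the accumulated mass reaches a positive multiple of $1/M$. At most $2M$ cubes are marked, and each run of unmarked cubes has mass at most $1/M$.

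Start with $\mathcal Q=\{X\}$. Whenever $Q\in\mathcal Q$ properly contains a marked cube, let $J$ be the smallest dyadic cube containing all the marked cubes in $Q$. Add $J$ to $\mathcal Q$ if it is marked, and otherwise add its $2^d$ children. The second alternative occurs fewer than $2M$ times, so $|\mathcal Q|\le C^dM$.

The sets
$$R_Q=Q\setminus\bigcup\{Q'\in\mathcal Q:Q'\subsetneq Q\}\tag{4}$$
form a partition. Each nonempty $R_Q$ equals $Q$ or $Q\setminus J$, and consists of one marked cube or at most two unmarked runs. Thus $\mu(R_Q)\le2/M$ and $|Q|\le4/M$.

Lemma 5, rescaled to $Q$, approximates $f$ on $R_Q$ by $P_Q+t_Qg_Q$, where $P_Q\in\mathcal P$, $t_Q\in\mathbf R$, and $g_Q$ is an element of $\mathcal N$ transplanted to $Q$. The error is at most
$$C\Lambda p^r|Q|^{r(1-\theta)/d}\mu(R_Q)^{1/p}\le C\Lambda p^rM^{-r/d}\mu(R_Q)^{1/q}.$$
The total error is therefore at most $C\Lambda p^rM^{-r/d}$.

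Let $\mathcal H$ consist of all the approximants obtained in this way. To bound its pseudo-dimension, fix $N$ points. The nonempty traces of dyadic cubes on these points are nested or disjoint, so there are at most $2N$ of them. If $g_Q$ is not constant on the trace of $Q$, then $Q$ is fewer than $\gamma$ generations above the smallest dyadic cube containing that trace. Hence there are at most $2N\gamma|\mathcal N|$ such pairs $(Q,g_Q)$.

For a member of $\mathcal H$, record the set of traces of its cubes and the set of its nonconstant pairs. By (4), each nonempty trace of an $R_Q$ is a recorded trace minus the recorded traces properly contained in it. So the record determines a vector space containing the restriction of that member to the $N$ points. Let $M'=C^dM$ bound both $|\mathcal Q|$ and the dimension of this space. By Properties 1 and 2, the number of sign vectors is at most
$$\Big(\frac{2eN}{M'}\Big)^{M'}\Big(\frac{2eN\gamma|\mathcal N|}{M'}\Big)^{M'}\Big(\frac{eN}{M'}\Big)^{M'}.$$
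This is less than $2^N$ when $N=C^dM'$ with $C$ large. Thus $\dim_p\mathcal H\le C^dM$, and we take $M=\lfloor n/C^d\rfloor$.

If $d=1$, then $p=1$. For $r\ge2$ we have $\theta\le1/2$, and part (a), proved below without using (b), applies. For $r=1$, each $f\in W$ is uniformly within $1/M$ of a step function with $M$ pieces. On $N\ge M$ points these functions give at most $(CN/M)^{2M}$ sign vectors, so their pseudo-dimension is at most $CM$. ■

We turn to (a). We use adaptive subdivision in the manner of Birman and Solomjak [2], on meshes graded towards the faces of $X$.

Let $\lambda_*$ be the largest power of two not exceeding $\lambda$. A *level* is a number $h=2^{-i}\le1/(4L)$. The largest one, the *top* level, satisfies $Lh>1/8$. At level $h$, cut $[0,1]$ at the multiples of $h$ and at the points $2^{-l}h$ and $1-2^{-l}h$, $1\le l\le\log_2\lambda_*$.

A *cell* $\Delta$ is a product of $d$ such intervals, labelled by its level. It is the union of at most $2^d$ cells of the next level, its *children*. Let $\omega_j$ be its side lengths.

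- Put $k_j=1$ if $r=1$ or the $j$th side touches $\{0,1\}$. Then $\omega_j\le2h/\lambda$.
- Otherwise put $k_j=2$. Then $\omega_j\le h$, and the side is at distance at least $\omega_j$ from $\{0,1\}$.

Set $b(\Delta)=Lh|\Delta|^{-\theta/d}$, so that
$$Lh^{1-\theta}\le b(\Delta)\le\lambda Lh^{1-\theta}.\tag{5}$$

**Claim 2.** *At most $C^dn$ cells satisfy $b(\Delta)>2\beta_n$. If $n=1$, none do.*

*Proof.* Fix the shape of a cell: $s$ specified sides have length $h$, and the others have lengths $2^{i_j}h/\lambda_*$, with $0\le i_j<\log_2\lambda_*$. Put $I=\sum i_j$. Let $s'$ be the least integer $\ge\max(1,s)$ with $\lambda_*^{s'-s}\ge2^I$.

Then $s'\le d$ and $|\Delta|=h^d\lambda_*^{s-d}2^I\ge h^d\lambda^{s'-1-d}$. Hence $b(\Delta)\le2\beta(h,s')$. So $b(\Delta)>2\beta_n$ forces $h^{-s'}<n$, which is impossible for $n=1$.

Since $\lambda_*\le1/h$, there are at most $4^dh^{-s}\le4^d2^{-I}h^{-s'}$ cells of this shape at level $h$. Summing over the levels with $h^{-s'}<n$ gives at most $2\cdot4^d2^{-I}n$. The sum of $2^{-I}$ over all shapes is at most $3^d$. ■

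Let $f,g\in W$ and $\|f-g\|_q\le\varepsilon$. Put $u=(f-g)/\varepsilon$ and $\xi=\varepsilon^{-1/r}$.

**Claim 3.** *We have $\|u\|_{p_1}\le C\xi$ and $\|\partial_j^ku\|_{p_k}\le C\xi^k$ for $1\le k\le r$.*

*Proof.* The first bound is Hölder's inequality, and the case $k=r$ is immediate. The rest is the Gagliardo–Nirenberg inequality [13]. We check that its constant does not depend on $p$ or $q$.

Put $F=|u|+|\partial_j^ru|$, so that $\|F\|_p\le4\xi^r$, and restrict to an $x_j$-line. If $u(x)\ne0$, continuity gives an interval $I=(x-t,x+t)\cap[0,1]$ with $\int_I|u|=|I|^r\int_IF$. The elementary bound
$$\sup_I|u^{(k)}|\le C|I|^{-k-1}\int_I(|u|+|I|^rF)$$
then implies
$$\|u^{(k)}\|_{L_{p_k}(I)}\le C\|u\|_{L_q(I)}^{1-k/r}\|F\|_{L_p(I)}^{k/r}.$$
Compact subsets of $\{u\ne0\}$ can be covered by such intervals with multiplicity two, and $u^{(k)}=0$ almost everywhere on $\{u=0\}$. Apply Hölder's inequality over the intervals, and then over the lines. ■

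If $2\le p\le q<d$, put $U=\phi_q(u)$ and $z=2$. Otherwise put $U=u$ and $z=q$. In both cases $\|U\|_z\le1$.

If $q<d$, put $\Delta^*=\Delta$. If $q\ge d$, let $Y$ be a random vector with independent coordinates. Take $Y_j$ uniform on $[0,\omega_j]$ if the $j$th side touches $0$, on $[-\omega_j,0]$ if it touches $1$, and on $[-\omega_j/2,\omega_j/2]$ otherwise. Put $\Delta^*=\Delta+\operatorname{supp}Y\subset X$. At any one level the sets $\Delta^*$ overlap with multiplicity at most $3^d$.

**Claim 4.** *There are a measure $\mu$ with $\mu(X)\le1$ and a function $H$ with $\|H\|_z\le C$, both depending on $u$, with the following property. For each integer $\nu\ge1$ and each cell $\Delta$, the $L_z(\Delta)$-distance from $U$ to one of $\exp((C\nu)^d)$ spaces of dimension at most $(C\nu)^d$ does not exceed*
$$C(y+y^2)\mu(\Delta^*)^{1/z}+C\nu^{-1}\|H\|_{L_z(\Delta)},\qquad y=\nu\xi\,b(\Delta)\mu(\Delta^*)^{\theta/d}.\tag{6}$$
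*The list of spaces does not depend on $u$. At the top level, (6) also bounds $\|U\|_{L_z(\Delta)}$.*

*Proof for $q<d$.* Here $m=p$ and $q\le(r+1)p$, so $z\le C$. Define $z_1\ge1$ by $1/z_1=1/z+\theta/d$. We first find functions $H_j,G_j$ on $X$ such that on every cell
$$\omega_j|\partial_jU|\le H_j+LhG_j,\qquad \|H_j\|_z\le C,\qquad \|G_j\|_{z_1}+\|U\|_{z_1}\le C\xi.\tag{7}$$
If $p<2$, take $H_j=0$ and $G_j=|\partial_ju|$.

Let $p\ge2$. If $k_j=1$, then $\omega_j|\partial_jU|\le CLh|u|^{q/2-1}|\partial_ju|$, because $q/\lambda\le CL$.

If $k_j=2$, work on an $x_j$-line, and let $\mathcal M_j$ be the uncentred maximal operator along it. By symmetry assume $u(x)>0$ and $u'(x)>0$. Put
$$t_*=\min\big(\omega_j,\ u'(x)/\mathcal M_ju''(x)\big).$$
For $0\le t\le t_*$ we have $u(x+t)\ge u(x)+tu'(x)/2$. By convexity of the power $q/2$, this gives $U(x+t)\ge tU'(x)/2$. Hence $t_*U'(x)\le4\mathcal M_jU(x)$. Considering the two possible values of $t_*$, we obtain
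$$|\partial_jU|\le\frac{4\mathcal M_jU}{\omega_j}+\big(2q|u|^{q/2-1}\mathcal M_j(\partial_j^2u)\,\mathcal M_jU\big)^{1/2}.$$
Since $\sqrt q\le CL$, we may take $H_j=4\mathcal M_jU$ and
$$G_j=C|u|^{q/2-1}|\partial_ju|+C\big(|u|^{q/2-1}\mathcal M_j(\partial_j^2u)\,\mathcal M_jU\big)^{1/2},$$
omitting the last term if $r=1$. The norm bounds in (7) follow from Claim 3, Hölder's inequality, and the one-dimensional maximal theorem in $L_2$ and $L_{p_2}$, where $p_2\ge2$.

Put $H=(\sum\pi_jH_j^z)^{1/z}$, and give $\mu$ the density $(C\xi)^{-z_1}(|U|^{z_1}+\sum\pi_jG_j^{z_1})$. Divide $\Delta$ into $\nu^d$ congruent boxes $\Delta'$. On each of them apply Lemma 5, rescaled, with $(1,z_1,z)$ in place of $(r,p,q)$. By (7) and Hölder's inequality, the error is at most
$$\frac C\nu|\Delta'|^{-\theta/d}\Big(\sum_j\pi_j\|\omega_j\partial_jU\|_{L_{z_1}(\Delta')}^{z_1}\Big)^{1/z_1}\le\frac C\nu\|H\|_{L_z(\Delta')}+C\xi b(\Delta)\mu(\Delta')^{1/z_1}.$$
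By Lemma 4, the norm $\|U\|_{L_z(\Delta')}$ obeys the same bound with the extra term $C|\Delta'|^{-\theta/d}\|U\|_{L_{z_1}(\Delta')}$. At the top level this term is at most $C\nu\xi b(\Delta)\mu(\Delta')^{1/z_1}$. Summation in $l_z$ gives (6).

*Proof for $q\ge d$.* Now $d\le(r+1)m$, so $\omega_j^{k_j}\le C(Lh)^{k_j}/d$. On $\Delta$ put $u_t(x)=\mathbf Eu(x+tY)$. Differentiate in $t$, and integrate by parts in the centred variable $Y_j$ when $k_j=2$. This gives
$$|\partial_tu_t(x)|\le\sum_jt^{k_j-1}\omega_j^{k_j}\,\mathbf E|\partial_j^{k_j}u|(x+tY).$$
The vector $tY$ is uniform on a box of volume $t^d|\Delta|$. Young's convolution inequality and integration over $0<t<1$ therefore give $\|u-u_1\|_{L_q(\Delta)}\le\Sigma/(1-\theta)$, where
$$\Sigma=\sum_j\big(\omega_j|\Delta|^{-\theta/d}\big)^{k_j}\|\partial_j^{k_j}u\|_{L_{p_{k_j}}(\Delta^*)}\le C\sum_{k=1}^ab(\Delta)^k\,\frac1d\sum_j\|\partial_j^ku\|_{L_{p_k}(\Delta^*)}.$$

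The multilinear interpolant of $u_1$ at the vertices of $\Delta$ lies in a fixed space of dimension $2^d$. Its uniform error is at most $\sum_j\omega_j^{k_j}\sup_\Delta|\partial_j^{k_j}u_1|$. Since
$$\sup_\Delta|\partial_j^ku_1|\le|\Delta|^{-1/p_k}\|\partial_j^ku\|_{L_{p_k}(\Delta^*)},$$
its error in $L_q(\Delta)$ is at most $\Sigma$. At the top level we also have $\|u_1\|_{L_q(\Delta)}\le8b(\Delta)\|u\|_{L_{p_1}(\Delta^*)}$.

Take $H=0$. By Claim 3, the density
$$(C\xi)^{-p_1}|u|^{p_1}+\sum_{k=1}^a(C\xi^k)^{-p_k}\,\frac1d\sum_j|\partial_j^ku|^{p_k}$$
defines a measure $\mu$ of mass at most $1$. If $p=\infty$, take Lebesgue measure instead. Since $1/p_k=1/q+k\theta/d$, the preceding estimates give (6). ■

**Claim 5.** *There is $A=A(r,\theta_0)$ such that $\sup_{f\in W}\|f\|_q\le A\Phi_1$ and the following holds. If $g\in W$ and $\varepsilon\ge A\Phi_n$, then $\{f\in W:\|f-g\|_q\le\varepsilon\}$ is covered by $\exp(C^dn)$ balls of radius $(7/8)^{1/d}\varepsilon$ centred in $W$.*

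*Proof.* Put $b=2\beta_n$. Starting from the top level, replace a cell by its children whenever
$$b(\Delta)>b\qquad\text{or}\qquad\mu(\Delta^*)>\frac{b}{n\,b(\Delta)}.$$
For $i\ge0$, let $\mathcal C_i$ consist of all cells with $2^{-i-1}b<b(\Delta)\le2^{-i}b$. By (5) these belong to at most $1+\log_2(2\lambda)/(1-\theta)\le Cd$ levels. Hence
$$\sum_{\Delta\in\mathcal C_i}\mu(\Delta^*)\le C^d.\tag{8}$$
At most $C^d2^{-i}n$ cells of $\mathcal C_i$ are therefore split. With Claim 2, at most $C^dn$ cells are split in all.

There are at most $(Cd)^d$ top cells, and each cell has at most $2^d$ children. To describe the final partition, list the split top cells and, for each split cell, its split children. This shows that at most $\exp(C^dn)$ partitions can occur.

Approximate $U$ by zero on the unsplit top cells, and from the spaces of Claim 4 on the other final cells. On a final cell in $\mathcal C_i$, the quantity $y$ in (6) satisfies
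$$y\le2^{-i(1-\theta)}\bar y,\qquad \bar y=2\nu(\Phi_n/\varepsilon)^{1/r}.$$
If $q<d$, the sets $\Delta^*=\Delta$ are disjoint. If $q\ge d$, use (8) and $C^{d/q}\le C$, and sum a geometric series in $i$. In either case the total error in $L_z$ is at most
$$C(\bar y+\bar y^2)+C/\nu.$$
Choose first $\nu$ and then $A$ so that this is at most $1/100$.

Thus $U$ is within $1/100$ of one of $\exp(C^dn)$ fixed spaces of dimension at most $C^dn$. By the volumetric bound, the possible $U$ are covered by $\exp(C^dn)$ sets of diameter $1/16$. The covering assertion follows directly if $U=u$, and from Lemma 2 otherwise.

For $n=1$ no cell is split, so $\|U\|_z\le1/100$. Suppose some $f\in W$ had $\|f\|_q\ge A\Phi_1$; this norm is finite by the Sobolev embedding. Taking $g=0$ and $\varepsilon=\|f\|_q$ would give $\|U\|_z=1$, a contradiction. ■

*Proof of* (a). By Claim 5, $W$ lies in the ball of radius $A\Phi_1$ about $0$. By Claim 1, at most $Cd$ applications of Claim 5 with $n=2^i$ reduce the radius from $A\Phi_{2^{i-1}}$ to $A\Phi_{2^i}$. Summing the logarithms of the covering numbers, we find that $W$ is covered by $\exp(C^d2^i)$ balls of radius $A\Phi_{2^i}$.

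Choose the largest $i\ge0$ for which this number is at most $2^n$. If there is none, use the initial ball. In both cases Claim 1 shows that the radius is at most $C\Phi_n$. By Property 1, the centres form a class of pseudo-dimension at most $n$. ■

## References

1. Y. Benyamini, J. Lindenstrauss (2000): Geometric Nonlinear Functional Analysis, Vol. 1. Providence: American Mathematical Society.
2. M. S. Birman, M. Z. Solomjak (1967): *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*. Math. USSR-Sb., **2**:295–317.
3. Yu. Brudnyi (2015): *Nonlinear piecewise polynomial approximation and multivariate BV spaces of a Wiener–L. Young type. I*. arXiv:1511.03971.
4. A. Cohen, R. DeVore, P. Petrushev, H. Xu (1999): *Nonlinear approximation and the space $BV(\mathbf R^2)$*. Amer. J. Math., **121**:587–628.
5. Dinh Dũng (2001): *Non-linear approximations using sets of finite cardinality or finite pseudo-dimension*. J. Complexity, **17**:467–492.
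6. D. Haussler (1992): *Decision theoretic generalizations of the PAC model for neural net and other learning applications*. Inform. Comput., **100**:78–150.
7. D. Krieg (2019): *Uniform recovery of high-dimensional $C^r$-functions*. J. Complexity, **50**:116–126.
8. T. Kühn, S. Mayer, T. Ullrich (2016): *Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings*. SIAM J. Numer. Anal., **54**:3625–3647.
9. V. Maiorov, J. Ratsaby (1999): *On the degree of approximation by manifolds of finite pseudo-dimension*. Constr. Approx., **15**:291–300.
10. Yu. V. Malykhin (2009): *Widths related to pseudo-dimension*. Izv. Math., **73**:319–332.
11. V. Maz'ya (2011): Sobolev Spaces, 2nd ed. Berlin: Springer-Verlag.
12. T. Mieth (2018): *Sharp estimates for approximation numbers of non-periodic Sobolev embeddings*. arXiv:1811.01576.
13. L. Nirenberg (1959): *On elliptic partial differential equations*. Ann. Scuola Norm. Sup. Pisa (3), **13**:115–162.
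14. D. Pollard (1984): Convergence of Stochastic Processes. New York: Springer-Verlag.
15. J. Ratsaby, V. Maiorov (1997): *On the value of partial information for learning from examples*. J. Complexity, **13**:509–544.
16. H. Y. Tan, S. Mukherjee, J. Tang, C.-B. Schönlieb (2024): *Blessing of dimensionality for approximating Sobolev classes on manifolds*. arXiv:2408.06996.
17. V. N. Vapnik, A. Ya. Chervonenkis (1971): *On the uniform convergence of relative frequencies of events to their probabilities*. Theory Probab. Appl., **16**:264–280.
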